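# The Complexity of Estimating the Maximum Sum of Splits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N$ entities be given, with a dissimilarity for each pair. The split of a cluster is its least dissimilarity to the remaining entities. Hansen, Jaumard and Frank (1989) obtain partitions into $M$ clusters with maximum sum of splits in $\Theta(N^2)$ time. We determine how far this can be improved when the dissimilarities form a metric and the optimum value is wanted within a factor $\alpha$. For $2\le M\le N-1$, every randomized algorithm must read
$$\Omega\left(\frac{N^2}{\alpha M}+\frac{N^2}{N-M}\right)$$
dissimilarities. For $\alpha$ bounded away from 1, an algorithm is given whose running time meets this bound up to a factor $(\log N)^{O(\log^*N)}$. For fixed $\alpha$ and $M\le N/2$, the complexity remains quadratic if one asks for the exact value, for a partition or for a deterministic algorithm, or if the triangle inequality is dropped.

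**Keywords:** Partition; Split; Single linkage; Lower bound; Sublinear algorithm; Duality.

## 1. Introduction

The separation of a cluster can be measured by its *split*, the least dissimilarity between a member and a non-member. The single-linkage algorithm maximizes the smallest split of a partition (Delattre and Hansen 1980). Hansen, Jaumard and Frank (1989) considered the sum of the splits instead. They proved that an optimal partition can be assembled from clusters of the single-linkage dendrogram, possibly taken at different heights, and derived an $O(N^2)$ algorithm. They regard this order as best possible, because evaluating a partition involves all dissimilarities between its clusters.

That argument concerns exact values and arbitrary dissimilarities. A classifier with a large metric data set may first wish to know only approximately how well separated $M$ clusters can be. The main result of this paper settles the cost of that question, up to a factor $N^{o(1)}$, for every $M$ and every approximation factor $\alpha$ bounded away from 1. For randomized algorithms it is $N^2/(\alpha M)+N^2/(N-M)$. Thus a 1% estimate takes quadratic time for two clusters, $N^{3/2+o(1)}$ time for $\sqrt N$ clusters, and $N^{1+o(1)}$ time for $N/2$ clusters. For $N-1$ clusters, quadratic time is needed however large $\alpha$ is.

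The closest earlier work is that of Czumaj and Sohler (2009). They estimate the weight of a metric minimum spanning tree to any fixed accuracy in nearly linear time, although finding such a tree approximately takes quadratic time (Indyk 1999). Twice this weight is the sum of the splits of the proper clusters of the single-linkage *hierarchy*. Peng, Sohler and Xu (2025) extend the approach to the weights of the single-linkage forests, with guarantees aggregated over the levels. These quantities are given by formulas in the numbers of components of threshold graphs. The maximum sum of splits of a *partition* requires in addition a choice among nested clusters, in a dendrogram that there is no time to construct. To our knowledge, no subquadratic approximation scheme for it in general metrics was known.

We use several existing ideas. Exploring a component through a few representatives comes from Czumaj and Sohler (2009). The choice among nested clusters is a form of optimal stopping, and we adapt the multiplicative dual iteration of that field (Jamshidian 2007; Chen and Glasserman 2007). One step of it is analyzed by an inequality of the type of Hill and Kertz (1983). Chen and Goldberg (2018) showed that a related expansion needs only a few nested simulations. Their guarantee for maximization depends on a moment ratio which need not be bounded here; our iteration has depth $\log^*N+O(1)$ at any fixed accuracy. The lower bounds use hidden labels, as in work on same-cluster queries (see e.g., Mazumdar and Saha 2017).

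Section 2 states the problem. The lower bounds are proved in Section 3. Section 4 gives properties of well separated clusters, and Section 5 constructs dual solutions which can be evaluated by sampling. The algorithm follows in Section 6, and conclusions in Section 7.

## 2. Problem Statement

Let $O$ be a set of $N$ entities and $d$ a symmetric dissimilarity, positive on distinct entities. Unless otherwise stated, $d$ satisfies the triangle inequality. The split of a non-empty set $C$ is
$$s(C)=\min\{d(p,p') : p\in C,\ p'\notin C\},$$
and it is convenient to put $s(O)=\infty$. For $2\le M\le N-1$, let $f=f(M)$ be the maximum of $\sum_j s(C_j)$ over the partitions of $O$ into $M$ non-empty clusters $C_j$. Put $R=N-M$. No cluster of such a partition has more than $R+1$ entities.

For $\alpha\ge1$, an *$\alpha$-estimate* is a number between $f/\alpha$ and $f$. Reading a dissimilarity, an arithmetic operation and drawing a uniform random number each take unit time. A randomized algorithm must be correct with probability at least $2/3$ on every input. Costs are worst-case.

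Call a family of disjoint non-empty sets *admissible* if it has at most $M-1$ members and $\sum(|C|-1)\le R$. An admissible family with $k$ members leaves at least $M-k\ge1$ entities uncovered, so it extends to a partition into $M$ clusters. Hence its sum of splits is at most $f$.

We write $z(S)=\sum_{p\in S}z(p)$. The symbol $\log$ denotes the binary logarithm, and $\log^*N$ is the number of times it must be applied to bring $N$ to 1 or less. The notation $\tilde O$ hides a fixed power of $\log N$.

## 3. Lower Bounds

Our examples contain $n$ *free* entities. Each is either *blank* or carries a label in $\{1,\dots,g\}$, where $g\ge2$. A *test* asks whether a given free entity has a given label, or whether two distinct free entities have the same label. Tests involving a blank entity are negative.

Consider a deterministic procedure making at most $Q$ tests. An entity becomes *exposed* when it takes part in a positive test or in its $\lfloor g/2\rfloor$-th test. The *record* consists of the answers obtained and the status (label or blank) of the exposed entities.

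**Lemma 1** *Let each free entity independently be blank with probability $q$, and otherwise have a uniform label.*

*(a) Given the record, an unexposed entity has any specified label with probability at most $2/g$, and is blank with probability at most $2q$.*

*(b) The expected number of exposed entities is at most $10Q/g$, and that of exposed blank entities is at most $12qQ/g$.*

*Proof.* Condition on the record and on the status of all free entities other than $p$. If $p$ has taken part in at most $g/2$ tests, all negative, this merely excludes at most $g/2$ labels for $p$. The remaining possibilities have prior probability at least $1/2$, which gives (a).

By the same argument, a test involving an unexposed entity is positive with probability at most $2/g$. Positive tests thus expose at most $4Q/g$ entities on average. At most $2Q/\lfloor g/2\rfloor\le6Q/g$ entities are exposed in the other way. The argument also applies just before the status of such an entity is recorded, so each is blank with probability at most $2q$. ∎

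Suppose now that each dissimilarity of an instance can be deduced from one test. Suppose also that no output is correct both for an instance without blanks and for one with exactly $k$ blanks, where $1\le k\le n$. Then a randomized algorithm reading at most $Q$ dissimilarities must have
$$Q\ge \frac{ng}{30k}. \tag{1}$$
Indeed, draw labels with $q=0$, and form a second instance by blanking $k$ free entities chosen uniformly. Run the algorithm on both with the same random choices. With probability at least $1/3$ both runs are correct, and then they differ. But they can differ only if a blanked entity is exposed in the first run, which has probability at most $(k/n)(10Q/g)$.

**Example 1.** Let $a\ge 1$ be an integer and $g=\lfloor (N-1)/(2a)\rfloor$. Take a central entity and $g$ paths leaving it, each made of $a$ edges of length 1. The remaining $n\ge(N-1)/2$ entities are free. One with label $j$ is attached to the end of path $j$ by an edge of length 1. A blank one is attached to the center by an edge of length $a+1$. Let $d$ be the distance in this tree.

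Every free entity is at distance $a+1$ from the center, so each distance follows from one test. All splits lie between 1 and $a+1$. Without blanks, $f=M$. With $k\le M-1$ blanks, $f\ge M+ka$. With at least $M-1$ blanks, $f=M(a+1)$.

**Example 2.** Take $g$ groups of $b$ fixed entities, and $n=N-gb$ free entities. A free entity joins the group named by its label, or forms a new group by itself if blank. Distances are 1 within groups and $D\ge1$ between groups. Again each distance follows from one test.

**Theorem 1** *For $2\le M\le N-1$ and $\alpha\ge1$, a randomized algorithm giving an $\alpha$-estimate of $f(M)$ on all metrics reads $\Omega\big(N^2/(\alpha M)+N^2/(N-M)\big)$ dissimilarities. The implied constant is absolute.*

*Proof.* We first show that $N/6$ readings are needed. Compare the metric with all distances 1 to that in which one random entity is moved to distance $2\alpha N$ from all others. No output is correct for both, and the two runs differ with probability at most $2Q/N$. Hence $2Q/N\ge1/3$.

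For the first term we may therefore assume $\alpha M\le N/10$. Use Example 1 with $a=\lceil\alpha\rceil$. Then $g\ge4$, $g=\Omega(N/\alpha)$, and $k=M-1$ blanks raise $f$ from $M$ to more than $\alpha M$. Inequality (1) gives $Q=\Omega(N^2/(\alpha M))$.

For the second term we may assume $R\le N/12$. Use Example 2 with $b=R+2$, $g=\lfloor N/(2b)\rfloor\ge2$ and $D=2\alpha N$. Without blanks, no cluster is large enough to contain a group, so $f=M$. With one blank, $f\ge D$. Inequality (1) gives $Q=\Omega(N^2/R)$. ∎

We next show that, for $M\le N/2$, every relaxation made in our problem is needed to get below $N^2$.

**Theorem 2** *Fix $\alpha\ge1$. For large $N$ and $2\le M\le N/2$, each of the following tasks requires reading $\Omega(N^2)$ dissimilarities, with a constant depending only on $\alpha$:*

*(a) computing $f(M)$ exactly on metrics;*

*(b) giving an $\alpha$-estimate without the triangle inequality;*

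*(c) giving an $\alpha$-estimate on metrics deterministically;*

*(d) finding, on metrics, a partition into $M$ clusters with sum of splits at least $f(M)/\alpha$.*

*Randomization is allowed in (a), (b) and (d).*

*Proof.* For (a), apply (1) to Example 1 with $a=k=1$.

For (b), take $g=\lfloor N/2\rfloor$ fixed entities at mutual dissimilarity 1. A free entity with label $j$ has dissimilarity 1 to the $j$-th of them. All other dissimilarities are $2\alpha N$. One blank raises $f$ from $M$ to at least $2\alpha N$, so (1) applies with $k=1$.

For (c), use Example 1 with $a=\lceil4\alpha\rceil$. If $Q\le ng/20$, Lemma 1 gives a labeling without blanks which leaves at least $n/2\ge M/4$ entities unexposed. Blanking $\lceil M/4\rceil$ of them changes no answer, but raises $f$ above $\alpha M$.

For (d), it suffices to give a random instance on which every deterministic algorithm with $Q\le\gamma N^2$ succeeds with probability below $2/3$. Here $\gamma$, and $\kappa$ below, are small positive constants depending on $\alpha$.

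Assume first $M\le\kappa N$. Use Example 1 with $a=\lceil2\alpha\rceil$ and $q=20M/n$. By Chebyshev's inequality, with probability at least $0.9$ there are $M$ or more blanks, and then $f=M(a+1)$. Let $Y$ count the output clusters made of blanks only. A cluster containing some but not all non-blank entities has split 1. A cluster containing all of them exists only if $Y\ge1$. The sum of splits is thus at most $M+2(a+1)Y$, and reaching $M(a+1)/\alpha$ requires $Y\ge M/(4\alpha)$.

Applying Lemma 1 to one entity of each output cluster gives $E[Y]\le12qQ/g+2qM$. Hence
$$\Pr\left[Y\ge \frac{M}{4\alpha}\right]\le80\alpha\left(\frac{12Q}{ng}+\frac{2M}{n}\right)<\frac12$$
for small $\kappa$ and $\gamma$. The probability of success is below $0.6$.

Assume next $M>\kappa N$. Use Example 2 with $b=1$, $D=N$, $q=0$ and $g=\lfloor\beta N\rfloor$, where the constant $\beta\le\kappa$ is so small that $e^{-n/g}\le1/(40\alpha)$. The $\lfloor g/2\rfloor$ smallest groups are admissible, so $f\ge\lfloor g/2\rfloor N$. Let $Y$ count the output clusters which are unions of groups. The sum of splits is at most $N+NY$, so success requires $Y\ge g/(4\alpha)$ for large $N$.

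On average at most $ge^{-n/g}$ groups have no free entity. In each output cluster having free entities, choose one. If it is unexposed and the cluster has $j$ fixed entities, the cluster is a union of groups with probability at most $2j/g$. Therefore
$$E[Y]\le ge^{-n/g}+10Q/g+2,$$
and Markov's inequality completes the proof for small $\gamma$. ∎

## 4. Properties of Well Separated Clusters

We now turn to showing that Theorem 1 is nearly tight. In Sections 4 and 5, $\varepsilon=1/h$ for a fixed integer $h\ge80$, and implied constants may depend on $\varepsilon$. We assume that $N$ is large, that $M>h$, and that a number $U\ge f$ is given. Put
$$T=\varepsilon U,\qquad \delta=\frac1{\log^2N},\qquad B=\frac{2N}{R}+\frac{N}{\alpha(M-1)},\qquad G=5B\log^2N .$$
Our target running time is about $NG$.

A *$t$-component* is a connected component of the graph joining entities at distance at most $t$. It is a single-linkage cluster with split greater than $t$. Let $\nu(S,r)$ be the largest number of entities of $S$ with mutual distances greater than $r$.

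Fix an order on $O$. The *mass* $x(p)$ is the smaller of $U$ and the distance from $p$ to the nearest earlier entity. The first entity has mass $U$. These are truncated edge lengths of the greedy tree of Imase and Waxman (1991).

**Lemma 2** *(a) If $S\ne\emptyset$ and $t=\min(U,s(S))$, then $x(S)\ge t$, and $\nu(S,r)\le2x(S)/r$ for $0<r\le t$.*

*(b) If $f\le U/\alpha$, then $x(O)\le GU$.*

*Proof.* Walking around a tree of length $\ell$ shows that it contains at most $1+2\ell/r$ entities with mutual distances greater than $r$.

For (a), join each $p\in S$ with $x(p)<t$ to a nearest earlier entity, which lies in $S$. This gives a forest on $S$ whose roots have mass at least $t\ge r$, and whose edge lengths are the other masses. Both assertions follow.

For (b), let $c(t)$ be the number of $t$-components. The $k=\min(M-1,\lfloor c(t)R/N\rfloor)$ smallest ones are admissible, so $kt\le f$. Considering the two possible values of $k$, and using $c(t)\le N$, we obtain for $t\le U$
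$$c(t)\le\frac NR+\left(\frac NR+\frac N{M-1}\right)\frac ft\le\frac{BU}t .$$
Splitting the integral at $U/N$ gives $J=\int_0^Uc(t)\,dt\le U(1+B\ln N)$.

For $r\le U$, the edges of length at most $r$ of a minimum spanning tree form $c(r)$ trees of total length $\int_0^r(c(t)-c(r))\,dt$. Hence $\nu(O,r)\le2J/r$. Entities of mass greater than $r$ are more than $r$ apart, so
$$x(O)\le\int_0^U\min(N,2J/r)\,dr\le U+2J\ln N\le GU. \qquad ∎$$

Let $t_i=(1-2\delta)^iT$ for $i\ge0$. The $O(\log^3N)$ numbers $t_i\ge T/(2N)$ are called *levels*. An *item* is a $t$-component $C$ together with its level $t=t(C)$. Two items are disjoint or nested. An item is *stable* if it is also a $(1-\delta)t$-component and a $(1+\delta)t$-component.

Items are sought by the following *exploration* from an entity $p$ at level $t$:

(a) Set $Z=\{p\}$.

(b) While some entity has its distance to $Z$ in $(\delta t,t]$, add the first such entity to $Z$.

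(c) If some entity has its distance to $Z$ in $(t,(1+\delta)t]$, fail. Otherwise return the set $C$ of entities within $\delta t$ of $Z$.

This takes $O(N)$ time per element of $Z$. The set $Z$ stays in the $t$-component $C_p$ of $p$, so by Lemma 2,
$$x(C_p)\ge\delta t|Z|/2 \tag{2}$$
throughout.

**Lemma 3** *(a) An exploration either fails or returns $C_p$. It does not fail if $C_p$ is stable.*

*(b) Every non-empty set $S$ with $s(S)\ge T/N$ contains a stable item of level at least $(1-o(1))\min(s(S),T)$.*

*Proof.* We have $C\subseteq C_p$. An entity within $t$ of $C$ is within $(1+\delta)t$ of $Z$, so it belongs to $C$ unless the exploration fails. Thus a returned set equals $C_p$.

In any case, an entity within $(1-\delta)t$ of $C$ is within $t$ of $Z$ and belongs to $C$. If $C_p$ is stable, this gives $C=C_p$. All other entities are then farther than $(1+\delta)t$ from $Z$, which proves (a).

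For (b), take the first $i$ with $(1+\delta)t_i<s(S)$. Then $S$ contains a $(1+\delta)t_i$-component. If this is not a $(1-\delta)t_i$-component, it contains one of at most half its size. The split of the latter exceeds $(1-\delta)t_i\ge(1+\delta)t_{i+1}$, so we can repeat the argument inside it with $i+1$. There are at most $\log N$ repetitions, and $(1-2\delta)^{\log N}=1-o(1)$. In particular, the final threshold is a level. ∎

Clusters of large split will be enumerated and the others handled by linear programming, as is customary for knapsack problems (Frieze and Clarke 1984). For an admissible family $\mathcal H$, let $S_{\mathcal H}$ be the set of uncovered entities, and put
$$m=M-1-|\mathcal H|,\qquad \rho=R-\sum_{C\in\mathcal H}(|C|-1).$$
For multipliers $\lambda,\mu\ge0$, give each item the weight
$$w(C)=\max\{0,\ t(C)-\lambda-\mu(|C|-1)\}.$$
Let $F_{\lambda\mu}(S)$ be the largest total weight of disjoint items contained in $S$. The *grid* of $\mathcal H$ consists of the pairs
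$$(\lambda,\mu)=\left(\frac{i\,\varepsilon U}{\max(1,m)},\ \frac{j\,\varepsilon U}{\max(1,\rho)}\right),\qquad i,j=0,1,\dots,2h .$$

**Lemma 4** *If $x(O)\le4GU$, one can compute in $O(NG)$ time a list of $O(1)$ admissible families $\mathcal H$, with numbers $v(\mathcal H)\ge0$, such that $s(S_{\mathcal H})>T$ and:*

*(a) for every $\mathcal H$, some pair of its grid satisfies*
$$v(\mathcal H)+\lambda m+\mu\rho+F_{\lambda\mu}(S_{\mathcal H})\le f+6\varepsilon U;$$

*(b) some $\mathcal H$ extends to an admissible family by a set $\mathcal L$ of stable items with*
$$f-9\varepsilon U\le v(\mathcal H)+\sum_{C\in\mathcal L}t(C)\le f .$$

*Proof.* We first construct the list. Put $r=\varepsilon^2U$ and choose greedily a maximal set $Z$ of centers with mutual distances greater than $r$. By Lemma 2, $|Z|=O(G)$. Assign each entity to the *cell* of a nearest center.

For $j=h,\dots,h^2$, let $P_j$ be the partition of $O$ obtained by uniting the cells over each $(j+2)r$-component of the space $Z$. These partitions are nested. A class of $P_j$ has split greater than $jr\ge T$; give it the value $jr$. Any set with split greater than $(j+2)r$ is a union of classes of $P_j$.

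Retain the $2h^2$ smallest classes of each $P_j$, or all if there are fewer. List all admissible families of at most $h$ retained classes, and let $v(\mathcal H)$ be the total value. This takes $O(N|Z|)$ time.

We next prove (b). Delete a cluster of least split from an optimal partition. This leaves an admissible family and loses at most $f/M\le\varepsilon U$. Its members are treated as follows.

- Fewer than $h$ have split greater than $T+2r$. Replace each such $C$ by a class that it contains, of value at least $s(C)-3r$. The loss is at most $3\varepsilon U$.
- Delete those with split below $T/N$, losing at most $\varepsilon U$.
- Replace the others by stable items, using Lemma 3. The loss is at most $(2\varepsilon+o(1))U\le3\varepsilon U$.

The family remains admissible, but its classes need not be retained ones. Observe that a class with at most $R+1$ entities meets at most $h$ classes of any $P_j$. Otherwise it would contain $h$ of them, and these would be admissible with total split greater than $hT=U$.

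Suppose a chosen class $C\in P_j$ is not retained. Then at least $h^2$ retained classes of $P_j$ are disjoint from all chosen classes, and none is larger than $C$. Each item lies inside or outside each of them. The chosen items have total level at most $U$, so one of these classes contains chosen items of total level at most $U/h^2$. Substitute it for $C$ and delete those items. At most $h$ substitutions are needed, and they lose at most $\varepsilon U$. This proves the left inequality of (b). The right one holds by admissibility.

Finally, we prove (a). Consider the following linear program over the items contained in $S_{\mathcal H}$, where only the highest level of each set need be kept:
$$\Lambda=\max\sum t(C)z_C,$$
subject to
$$z\ge0,\qquad \sum_{C\ni p}z_C\le1\ \ (p\in S_{\mathcal H}),\qquad \sum z_C\le m,\qquad \sum(|C|-1)z_C\le\rho .$$

Take a basic optimal solution. The constraint of an entity can be tight only if the entity lies in a minimal set of the support. On the support, entities of the same minimal set give the same constraint. Counting independent tight constraints shows that at most two sets of the support are not minimal. Delete them and solve the program again over the remaining sets, which are disjoint. A basic optimum now has at most two fractional variables; delete these too. What remains extends $\mathcal H$ to an admissible family, so
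$$v(\mathcal H)+\Lambda\le f+4T .$$

The entity constraints form an interval matrix, which is totally unimodular. Dualizing the other two constraints therefore gives
$$\Lambda=\min_{\lambda,\mu\ge0}\{\lambda m+\mu\rho+F_{\lambda\mu}(S_{\mathcal H})\}.$$
At a minimum, $\lambda m$ and $\mu\rho$ are at most $\Lambda\le2U$. We may also assume $\lambda,\mu\le U$, since increasing either beyond $U$ changes no weight. Rounding both up to the grid adds at most $2\varepsilon U$. ∎

## 5. Dual Solutions and Their Evaluation by Sampling

Fix $\lambda$ and $\mu$, and write $F=F_{\lambda\mu}$. By Lemma 2, $x(C)\ge w(C)$ for every item. The masses are thus a dual solution for the problem defining $F$, although their total may be far too large. We reduce them in a few rounds.

Let $\mathcal A(p)$ be the set of items returned by the explorations from $p$ at all levels. Put $x_0=x$ and
$$\varphi_k(p)=\max_{C\in\mathcal A(p)}\min\left\{1,\frac{w(C)}{x_k(C)}\right\},$$
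an empty maximum being 0. Define
$$x_1(p)=\max\{x(p)/G,\ x(p)\varphi_0(p)\},$$
$$x_{k+1}(p)=\max\{\delta x_1(p),\ x_k(p)\varphi_k(p)\}\qquad(k\ge1).$$
The first term in each maximum will keep sampling cheap. Clearly
$$x/G\le x_1\le x,\qquad \delta x_1\le x_k\le x_1\quad(k\ge1). \tag{3}$$

**Lemma 5** *There is $K=\log^*N+O(1)$, depending only on $N$ and $\varepsilon$, such that if $x(O)\le4GU$, then:*

*(a) $x_K(C)\ge w(C)$ for every stable item $C$;*

*(b) $x_K(S)\le(1+\varepsilon)(F(S)+\varepsilon U)$ whenever $s(S)>T$.*

*Proof.* A stable item $C$ belongs to $\mathcal A(p)$ for all $p\in C$. Hence $x_{k+1}(C)\ge\min\{x_k(C),w(C)\}$, and (a) follows by induction.

For (b), put $\Phi=F(S)+\varepsilon U$ and $A_k=\max\{1,x_k(S)/\Phi\}$. Every item meeting $S$ is contained in it. For $0<\theta<1$, the entities of $S$ with $\varphi_k(p)>\theta$ are covered by items with $w(C)>\theta x_k(C)$. The maximal sets among these are disjoint, so their total $x_k$-mass is at most $\Phi/\theta$. Consequently
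$$\sum_{p\in S}x_k(p)\varphi_k(p)\le\int_0^1\min\{x_k(S),\Phi/\theta\}\,d\theta\le\Phi(1+\ln A_k).$$

Now $A_0\le N/\varepsilon$, so $A_1\le4/\varepsilon+1+\ln A_0=O(\log N)$. For large $N$ we have $\delta A_1\le\varepsilon^2/8$, and thus
$$A_{k+1}\le1+\varepsilon^2/8+\ln A_k\qquad(k\ge1).$$
The right side is increasing in $A_k$. It is at most $\log A_k$ when $A_k\ge100$, and at most $A_k-\varepsilon^2/8$ when $A_k\ge1+\varepsilon$. So $A_k\le1+\varepsilon$ from some index $\log^*N+O(\varepsilon^{-2})$ onwards. ∎

The functions $x_k$ are never computed in full. Call the order on $O$ *good* if every ball containing $j$ entities contains one of the first $\lceil6(N/j)\ln N\rceil$ entities. There are at most $N^2$ distinct balls, so a random order is good with probability at least $1-N^{-4}$. Write $[y]_a^b=\min\{b,\max\{a,y\}\}$.

**Lemma 6** *Let the order be good and $0<a\le\min(U,s(S))$. There are procedures $\mathrm{SUM}_k(S,a,b)$ which return $[x_k(S)]_a^b$ within a factor $1+o(1)$, with probability at least $1-N^{-4}$. Their time is*

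*(a) $\tilde O(Nb/a)$ for $k=0$ and $b\ge a$;*

*(b) $NG(\log N)^{O(k)}$ for $1\le k\le K$ and $b=a/\delta$.*

*Proof.* Say that a value has *error* $\eta$ if it is within a factor $e^\eta$ of its target. Put $\eta_k=(2^{k+1}-2)\delta$. We construct three kinds of procedures by simultaneous induction:

| Procedure | Target | Error | Time |
|---|---|---|---|
| $\mathrm{FIRST}(p,\theta)$, for $1/G\le\theta\le1$ | $\max\{x_1(p),\theta x(p)\}$ | $\eta_1$ | $\tilde O(N/\theta)$ |
| $\mathrm{MASS}_k(p)$, for $k\ge1$ | $x_k(p)$ | $\eta_k$ | $V_k$ |
| $\mathrm{SUM}_k(S,a,b)$ | $[x_k(S)]_a^b$ | $\eta_k+2\delta$ | as in (a) if $k=0$; otherwise $\tilde O(NG+V_k)$ |

The order of construction is $\mathrm{SUM}_0$, FIRST, $\mathrm{MASS}_1$, $\mathrm{SUM}_1$, $\mathrm{MASS}_2$, and so on. In analyzing a call we assume that the calls it makes are correct. Failures are counted at the end.

*Sums.* Put $\tau=\delta^2a/(30\ln N)$. A *trial* of $\mathrm{SUM}_k$ draws independent uniform numbers $u_p\in(0,\tau)$ for $p\in S$, and proceeds as follows.

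(i) For each $p\in S$, scan $O$ in order until an entity within $u_p$ of $p$ is met. If this is not $p$ itself, discard $p$. Otherwise $x(p)>u_p$, and the scan has determined $x(p)$.

(ii) If $k\ge1$, call $\mathrm{FIRST}(p,\theta)$ for each remaining $p$, with $\theta=\max\{1/G,u_p/(4x(p))\}$. Discard $p$ if the result is at most $u_p/2$.

(iii) For each remaining $p$, let $y(p)=x(p)$ if $k=0$, and $y(p)=\mathrm{MASS}_k(p)$ otherwise. Return the sum of $\tau\lceil(y(p)-u_p)/\tau\rceil$ over these entities.

In step (ii), FIRST approximates $\max\{x_1(p),u_p/4\}$ within a factor 2. Hence an entity surviving this step has $x_1(p)>u_p/4$. By (3), an entity discarded in either step has $x_k(p)\le u_p$.

We first check accuracy. For a fixed function $z\ge0$, let
$$X(z)=\sum_{p\in S}\tau\lceil(z(p)-u_p)/\tau\rceil .$$
This rounds each $z(p)$, independently and without bias, to a neighboring multiple of $\tau$. By Chernoff's inequality,
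$$|X(z)-z(S)|\le\delta\max\{a,z(S)\}$$
except with probability $2\exp(-\delta^2a/(3\tau))=2N^{-10}$.

Set $y(p)=x_k(p)$ for discarded entities, which then contribute zero to $X(y)$. The trial returns $X(y)$, which lies between $X(e^{-\eta_k}x_k)$ and $X(e^{\eta_k}x_k)$. Applying the inequality to these two fixed functions shows that $[X(y)]_a^b$ has error $\eta_k+2\delta$.

We next bound the expected time of a trial when $x_k(S)\le b$. Let $n(p,r)$ count the entities within $r$ of $p$. The Caro–Wei inequality states that a graph has an independent set of size at least $\sum_p1/(1+\deg p)$ (see e.g., Alon and Spencer 2016). It gives $\sum_{p\in S}1/n(p,r)\le\nu(S,r)$. As the order is good, Lemma 2 bounds the expected cost of step (i) by
$$\frac{O(N\log N)}\tau\int_0^\tau\min\{N,2x(S)/r\}\,dr=\tilde O\big(N(1+x(S)/\tau)\big).$$
For $k=0$, this is $\tilde O(Nb/a)$.

The expected cost of step (ii) is at most
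$$\sum_{p\in S}\frac{\tilde O(N)}\tau\int_0^{x(p)}\min\{G,4x(p)/u\}\,du=\tilde O\big(Nx(S)/\tau\big).$$
The expected number of calls in step (iii) is at most $4x_1(S)/\tau$. For $k\ge1$ and $x_k(S)\le a/\delta$, (3) gives $x_1(S)\le a/\delta^2$ and $x(S)\le Ga/\delta^2$. The expected total is then $\tilde O(NG+V_k)$.

All these costs have been bounded by functions of the numbers $u_p$ alone. Let $\mathrm{SUM}_k$ make $\lceil10\log N\rceil$ trials, interrupting each at twice the bound on its expectation. It returns $[X(y)]_a^b$ from the first completed trial, or $b$ if there is none. If $x_k(S)\le b$, the bounding function exceeds the time limit in all trials with probability at most $N^{-10}$. If $x_k(S)>b$, the answer $b$ is correct.

*The first masses.* The target of $\mathrm{FIRST}(p,\theta)$ equals $x(p)\max\{\theta,\varphi_0(p)\}$. Compute $x(p)$ in $O(N)$ time. Explore from $p$ at each level, abandoning the exploration once $|Z|>2/(\delta\theta)$. By (2), an abandoned component has $w(C)/x(C)<\theta$ and does not affect the target.

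For each returned item with $w(C)>0$, compute
$$w(C)\big/\mathrm{SUM}_0(C,w(C),w(C)/\theta).$$
Return $x(p)$ times the largest of these ratios and $\theta$. The error is $2\delta$ and the time is $\tilde O(N/\theta)$. Put $\mathrm{MASS}_1(p)=\mathrm{FIRST}(p,1/G)$, so that $V_1=\tilde O(NG)$.

*The later masses.* For $\mathrm{MASS}_{k+1}(p)$, explore from $p$ at each level, abandoning once $|Z|>2G/\delta^3$. By (2) and (3), an abandoned component has $w(C)/x_k(C)<\delta$. Since $\delta x_k(p)\le\delta x_1(p)$, ratios below $\delta$ may be omitted or replaced by $\delta$ without changing $x_{k+1}(p)$.

We therefore evaluate the definition of $x_{k+1}(p)$ using $\mathrm{MASS}_1(p)$, $\mathrm{MASS}_k(p)$ and the ratios
$$w(C)\big/\mathrm{SUM}_k(C,w(C),w(C)/\delta)$$
for the returned items of positive weight. The error is $2\eta_k+2\delta=\eta_{k+1}$. Moreover $V_{k+1}=\tilde O(NG+V_k)$, with a hidden factor independent of $k$. Hence $V_k=NG(\log N)^{O(k)}$.

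Finally, $\eta_K+2\delta=2^{K+1}\delta=o(1)$. The numbers $u_p$ drawn by any one call of SUM violate the requirements above with probability $O(N^{-9})$. By the time bounds, there are fewer than $N^3$ such calls. A union bound completes the proof. ∎

## 6. An Algorithm

Fix $\alpha_0>1$, and choose $\varepsilon=1/h$ with $1-160\varepsilon\ge1/\alpha_0$. The following algorithm applies when $\alpha\ge\alpha_0$, $M>h$, $R\ge2$ and $N$ is large. The other cases are treated in the proof of Theorem 3.

**Algorithm ESS (Estimated Sum of Splits)**

(1) *Initialization.* Order $O$ at random. Choose a set $Z$ of $\lceil N/R\rceil$ centers, each as far as possible from the preceding ones (Gonzalez 1985). Assign each entity to the cell of a nearest center, and let $r$ be the largest distance from an entity to its center. Among the proper single-linkage clusters of the space $Z$ whose cells hold at most $R+1$ entities in all, let $\sigma$ be the largest split within $Z$, or 0 if there is none. Set $U=N\max\{\sigma,r\}$.

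(2) *Test of the total mass.* If $\mathrm{SUM}_0(O,U,4GU)>2GU$, output $U/\alpha$ and stop.

(3) *Current estimate.* Compute the list of Lemma 4 and
$$\hat f=\max_{\mathcal H}\ \min_{(\lambda,\mu)}\big\{v(\mathcal H)+\lambda m+\mu\rho+\mathrm{SUM}_K(S_{\mathcal H},T,T/\delta)\big\}.$$
Here $(\lambda,\mu)$ ranges over the grid of $\mathcal H$ and determines the weights used by $\mathrm{SUM}_K$.

(4) *Change of scale.* If $\hat f\le U/4$, halve $U$ and return to (2). Otherwise output $\hat f-10\varepsilon U$.

**Theorem 3** *Fix $\alpha_0>1$. For every metric, $2\le M\le N-1$ and $\alpha\ge\alpha_0$, an $\alpha$-estimate of $f(M)$ can be computed with probability at least $1-1/N$ in time*
$$\left(\frac{N^2}{\alpha M}+\frac{N^2}{N-M}\right)(\log N)^{O(\log^*N)},$$
*where the implied constant depends only on $\alpha_0$.*

*Proof.* We first show that step 1 gives $f\le U\le3N^2f$. The centers are at least $r>0$ apart, so they lie in different $(r/N)$-components. The smallest such component has at most $R$ entities, whence $f\ge r/N$. Uniting the cells of the cluster defining $\sigma$ shows that $f\ge\sigma-2r$. Together these give $f\ge\max\{\sigma,r\}/(3N)$.

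Conversely, a cluster $C$ of an optimal partition with $s(C)>r$ is a union of cells. It contains a component of $Z$ for distances less than $s(C)$, and so $\sigma\ge s(C)$. Thus $f\le U$.

Assume now that the order is good, that all calls are correct, and that $f\le U$. If the algorithm stops in step 2, then $x(O)>GU$. Lemma 2 gives $f>U/\alpha$, so the output is an $\alpha$-estimate. Otherwise $x(O)\le4GU$, and Lemmas 4 and 5 apply.

We then show that $|\hat f-f|\le10\varepsilon U$. For any $\mathcal H$, take the pair of Lemma 4(a). For this pair $F(S_{\mathcal H})\le2U$. By Lemmas 5(b) and 6, $\mathrm{SUM}_K$ returns at most $F(S_{\mathcal H})+4\varepsilon U$. Hence $\hat f\le f+10\varepsilon U$.

For the families $\mathcal H$ and $\mathcal L$ of Lemma 4(b), and any pair $(\lambda,\mu)$, Lemma 5(a) gives
$$\sum_{C\in\mathcal L}t(C)\le\lambda m+\mu\rho+\sum_{C\in\mathcal L}w(C)\le\lambda m+\mu\rho+x_K(S_{\mathcal H}).$$
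The left side is at most $U\le T/\delta$, so the inequality survives truncation of $x_K(S_{\mathcal H})$ at $T/\delta$. Hence $\hat f\ge f-9\varepsilon U-o(U)\ge f-10\varepsilon U$.

If $\hat f\le U/4$, it follows that $f\le U/2$, so halving preserves $f\le U$. Otherwise $f\ge U/8$, and the output lies between $(1-160\varepsilon)f$ and $f$.

There are thus at most $1+\log(3N^2)$ rounds, and we stop after that many in any event. Step 1 takes $O(N^2/R)$ time. Each round takes $NG(\log N)^{O(K)}$ time, which gives the stated bound. The probability of a bad order or an incorrect call is $O(N^{-4}\log N)$.

We finally treat the remaining cases. If $R=1$ or $N$ is bounded, use the exact $O(N^2)$ algorithm of Hansen, Jaumard and Frank (1989). Let $d^*$ be the length of the longest edge of a minimum spanning tree. No proper subset has split greater than $d^*$. Removing that edge leaves a side with at most $N/2$ entities and split $d^*$. Therefore
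$$d^*\le f(M)\le Md^*\qquad(2\le M\le N/2). \tag{4}$$
Suppose $M\le h$. If $\alpha<\alpha_0(h+1)^2$, the exact algorithm is again fast enough. Otherwise compute an $\alpha/(h+1)^2$-estimate of $f(h+1)$ and divide it by $h+1$. By (4), the result is an $\alpha$-estimate of $f(M)$. ∎

A whole range of values of $M$ can be treated at nearly the cost of the smallest.

**Corollary** *Fix $\alpha>1$ and let $2\le M_0\le N/2$. On metrics, a randomized algorithm gives $\alpha$-estimates of $f(M)$ for all $M_0\le M\le N/2$ simultaneously in time $(N^2/M_0)(\log N)^{O(\log^*N)}$. Any such algorithm reads $\Omega(N^2/M_0)$ dissimilarities.*

*Proof.* The lower bound follows from Theorem 1. For $M\ge3$, merging the two closest clusters of a partition lowers its sum of splits by at most its smallest split. So $f(M)/M$ is non-increasing. By (4), it varies by a factor of at most $N$ over the range.

Let $\beta=\alpha^{1/3}$, and let $e(M)$ denote a $\beta$-estimate of $f(M)$ divided by $M$. Bisect the range recursively, computing $e$ at the endpoints. Stop at $[i,j]$ if $j\le i+1$ or $e(i)\le\beta^2e(j)$. In the latter case, $Me(j)$ is an $\alpha$-estimate throughout $[i,j]$. Across every interval that is bisected, $f(M)/M$ drops by a factor greater than $\beta$. There are thus $O(\log N)$ such intervals at each depth, and $O(\log^2N)$ applications of Theorem 3 suffice. ∎

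## 7. Conclusions

For $2\le M\le N/2$, the quadratic complexity of maximum sum-of-splits clustering cannot be improved if a partition is wanted, even for metric data, with randomization and within any constant factor. The optimum value is easier to obtain. For metrics and $\alpha$ bounded away from 1, its randomized complexity is $N^2/(\alpha M)+N^2/(N-M)$, up to a factor $(\log N)^{O(\log^*N)}$. The first term is the cost of detecting a few well separated clusters, and it falls as accuracy is relaxed. The second is the cost of deciding whether a well separated cluster is small enough to be used, and it does not.

Algorithm ESS serves to show that the lower bound is nearly tight; its constants are too large for practical use. We do not know whether the remaining factor can be reduced to a fixed power of $\log N$.

## References

ALON, N., and SPENCER, J. H. (2016), *The Probabilistic Method* (4th ed.), Hoboken: Wiley.

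CHEN, N., and GLASSERMAN, P. (2007), "Additive and Multiplicative Duals for American Option Pricing," *Finance and Stochastics, 11*, 153-179.

CHEN, Y., and GOLDBERG, D. A. (2018), "Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping," arXiv:1807.02227.

CZUMAJ, A., and SOHLER, C. (2009), "Estimating the Weight of Metric Minimum Spanning Trees in Sublinear Time," *SIAM Journal on Computing, 39*, 904-922.

DELATTRE, M., and HANSEN, P. (1980), "Bicriterion Cluster Analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence, 2*, 277-291.

FRIEZE, A. M., and CLARKE, M. R. B. (1984), "Approximation Algorithms for the m-Dimensional 0-1 Knapsack Problem: Worst-Case and Probabilistic Analyses," *European Journal of Operational Research, 15*, 100-109.

GONZALEZ, T. F. (1985), "Clustering to Minimize the Maximum Intercluster Distance," *Theoretical Computer Science, 38*, 293-306.

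HANSEN, P., JAUMARD, B., and FRANK, O. (1989), "Maximum Sum-of-Splits Clustering," *Journal of Classification, 6*, 177-193.

HILL, T. P., and KERTZ, R. P. (1983), "Stop Rule Inequalities for Uniformly Bounded Sequences of Random Variables," *Transactions of the American Mathematical Society, 278*, 197-207.

IMASE, M., and WAXMAN, B. M. (1991), "Dynamic Steiner Tree Problem," *SIAM Journal on Discrete Mathematics, 4*, 369-384.

INDYK, P. (1999), "Sublinear Time Algorithms for Metric Space Problems," in *Proceedings of the 31st ACM Symposium on Theory of Computing*, 428-434.

JAMSHIDIAN, F. (2007), "The Duality of Optimal Exercise and Domineering Claims: A Doob-Meyer Decomposition Approach to the Snell Envelope," *Stochastics, 79*, 27-60.

MAZUMDAR, A., and SAHA, B. (2017), "Query Complexity of Clustering with Side Information," in *Advances in Neural Information Processing Systems, 30*.

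PENG, P., SOHLER, C., and XU, Y. (2025), "Sublinear Algorithms for Estimating Single-Linkage Clustering Costs," arXiv:2510.11547.
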